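# The Price of Averaging Heads in Federated Regression: Sharp Bounds, a Second Activity Threshold, and the Limits of Selection Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In the unconstrained feature model of federated regression, Ma and Obuchi showed that averaging the locally optimal heads closest to the broadcast drives the shared Gram matrix to a Bures–Wasserstein barycenter. They split the gap to centralized training into three positive-semidefinite terms, of which the head-averaging term is the smallest in their experiments. We determine how large this term can be relative to the covariance-heterogeneity term. In the Loewner order, we find the exact dimension-free constant. It is finite precisely when the lower bound on the client covariances exceeds four times the activation threshold. The worst ratio is linear in the number of targets at this second threshold and exponential below it. We then find the exact constant for the best possible selection rule. It is finite throughout the fully active regime, and measuring closeness in a suitably weighted norm approaches it. Without an upper bound on the covariances, the worst ratio of Schatten $q$-norms for $C$ targets has order $C^{(1-1/q)/2}$. In the extremal example, averaging Gram matrices nearly reproduces centralized training, whereas averaging the closest heads erases a target.

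## 1 Introduction

Federated averaging combines locally trained parameters by a weighted mean. When a client's optimum is not unique, the result depends on which optimum the client returns. Ma and Obuchi (2026) analyzed this dependence for a shared linear regression head. Client $m$ has a unique optimal Gram matrix $G_m$, and their selection rule returns the factor of $G_m$ nearest to the broadcast. The shared Gram matrix then converges to the Bures–Wasserstein (BW) barycenter $G_\star$. Its gap to the centralized optimum is

$$G_{\rm cen}-G_\star=\mathcal M_\mu+\mathcal M_\Sigma+\mathcal M_A .$$

The first two terms come from differences in target means and covariances. They have closed forms, and they would remain if the server averaged the Gram matrices themselves. The third is the price of averaging heads. It is defined implicitly, and it is the only term that a selection rule can affect.

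In the numerical study of Ma and Obuchi, $\mathcal M_A$ carries a median 5–11% of the trace of the gap, against 9–16% for $\mathcal M_\Sigma$. This suggests strengthening their decomposition by an inequality $\mathcal M_A\preceq K\mathcal M_\Sigma$, which would give a closed-form estimate of the gap in every target direction. We determine how far such a strengthening can go.

We first compute the best dimension-free $K$ for their rule. The fully active regime requires client covariances above $\lambda_H\lambda_W$, but a finite $K$ requires them to stay above $4\lambda_H\lambda_W$. Between the two thresholds, two almost identical clients force $K$ to be exponential in the number of targets, and we identify the base.

We next ask whether another rule does better. We prove a lower bound for all selection rules and match it by changing only the norm in which closeness is measured. For the best rule, the second threshold disappears and the constant stays bounded as the condition number grows.

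Finally, we compare the sizes of the two terms without a condition-number assumption. The trace of $\mathcal M_A$ is at most a constant multiple of that of $\mathcal M_\Sigma$. The ratio of operator norms can reach order $\sqrt C$, and no more.

## 2 Related work

**Unconstrained feature models and selection.** Andriopoulos et al. (2024) derived the optimal Gram matrix for multivariate regression. The federated model, the closest-head rule and the gap decomposition are due to Ma and Obuchi (2026). They bound $\operatorname{tr}\mathcal M_A$ by pairwise BW distances and compare the three terms numerically. We know of no earlier bound on $\mathcal M_A$ in terms of $\mathcal M_\Sigma$.

**Inequalities for matrix barycenters.** The barycenter is dominated by the arithmetic mean (Bhatia et al., 2019). The closest Loewner lower bound known to us is $G_\star\succeq 2I-\sum_mp_mG_m^{-1}$ (Hwang and Kim, 2019). Even after rescaling, it is not tight when all $G_m$ equal one nonscalar matrix. Our bound (4) is tight whenever the matrices agree. Afham et al. (2022) and Sra (2026) bound the optimal value of the barycenter problem, which concerns $\operatorname{tr}\mathcal M_A$ and not individual directions.

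**Tools.** We use three known ideas: the Cauchy-determinant calculation from Müntz approximation (Borwein and Erdélyi, 1995), the reduction of BW distance to scalar distances by Fuchs and Caves (1995), and matrix exponential weights (Tsuda et al., 2005). The forms we need are proved in the appendices.

## 3 Formulation

**Local optima.** There are $C$ targets and finitely many clients, with weights $p_m>0$ summing to one. We write $\mathbb E X_m=\sum_mp_mX_m$. Let $\lambda=\lambda_H$ and $\lambda_W$ be the feature and head penalties. Client $m$ has target covariance $\Sigma_m\succ\lambda_H\lambda_WI$, which is the fully active regime. Its optimal heads are the matrices $U\in\mathbb R^{C\times P}$, $P\ge C$, with

$$UU^\top=G_m=\phi(\Sigma_m),\qquad \phi(\Sigma)=\sqrt{\lambda_H/\lambda_W}\,\Sigma^{1/2}-\lambda I .$$

Every family of positive-definite matrices $G_m$ arises in this way, so we specify a federation by its Gram matrices and weights.

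**The barycenter.** For $X,T\succ0$, the BW distance satisfies $d_{\rm BW}^2(X,TXT)=\operatorname{tr}[(T-I)X(T-I)]$. We use the following known results (Álvarez-Esteban et al., 2016; Bhatia et al., 2019). The function $X\mapsto\mathbb E\,d^2_{\rm BW}(X,G_m)$ has a unique minimizer $G_\star\succ0$. It is the only positive-definite matrix for which there exist $T_m\succ0$ with

$$G_m=T_mG_\star T_m,\qquad \mathbb E\,T_m=I. \tag{1}$$

Necessarily $T_m=G_\star^{-1/2}(G_\star^{1/2}G_mG_\star^{1/2})^{1/2}G_\star^{-1/2}$.

**The terms of the gap.** Put $\bar G=\mathbb E\,G_m$ and

$$Z=G_{\rm within}=\phi(\mathbb E\,\Sigma_m)=\big(\mathbb E(G_m+\lambda I)^2\big)^{1/2}-\lambda I.$$

The centralized optimum $G_{\rm cen}$ is $\phi$ of the pooled covariance, and it equals $Z$ when the client means agree. The three terms are

$$\mathcal M_\mu=G_{\rm cen}-Z,\qquad \mathcal M_\Sigma=Z-\bar G,\qquad \mathcal M_A=\bar G-G_\star .$$

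With $S_m=T_m-I$, equation (1) gives

$$\mathcal M_A=\mathbb E\,S_mG_\star S_m,\qquad \operatorname{tr}\mathcal M_A=\min_{X\succ0}\mathbb E\,d^2_{\rm BW}(X,G_m). \tag{2}$$

**Selection rules.** A selection rule chooses an optimal head $U_m$ for each client, and the server forms $W=\mathbb E\,U_m$. The choice may depend on all data and all earlier rounds.

For $Q\succ0$, the *$Q$-closest rule* minimizes $\|Q^{1/2}(U-W_t)\|_F$, where $W_t$ is the broadcast. For $Q=I$, the shared Gram matrix converges to $G_\star$ from every head of full row rank (Ma and Obuchi, 2026, Theorem 1). Applying this theorem to $Q^{1/2}W_t$ shows that the $Q$-closest rule has a limit $G_\star^Q$, where $Q^{1/2}G^Q_\star Q^{1/2}$ is the barycenter of the matrices $Q^{1/2}G_mQ^{1/2}$. We write $\mathcal M_A^Q=\bar G-G_\star^Q$.

**Spectral bounds.** For $0<a<b$, an *$[a,b]$-federation* has $aI\preceq G_m\preceq bI$ for all $m$. We set $\theta=\lambda/a$. The critical value $a=\lambda$ corresponds to the covariance bound $\Sigma_m\succeq4\lambda_H\lambda_WI$.

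## 4 Theoretical analysis

### 4.1 The covariance term as an energy

All our comparisons start from an integral formula for $\mathcal M_\Sigma$.

**Lemma 1 (Energy formula).** *Let $B=Z+\lambda I$ and $\Delta_m=G_m-Z$. Then $\mathbb E\Delta_m^2=B\mathcal M_\Sigma+\mathcal M_\Sigma B$, and for every vector $v$,*

$$v^\top\mathcal M_\Sigma v=\mathbb E\int_0^\infty|\Delta_me^{-tB}v|^2\,dt. \tag{3}$$

*Proof.* The matrices $A_m=G_m+\lambda I$ satisfy $\mathbb EA_m^2=B^2$ and $\mathbb EA_m=B-\mathcal M_\Sigma$. Expanding $\mathbb E(A_m-B)^2$ gives the first identity. Integrating the derivative of $e^{-tB}\mathcal M_\Sigma e^{-tB}$ gives the second. ∎

### 4.2 The sharp constant and the second threshold

Let $K_C$ be the least constant such that $\mathcal M_A\preceq K_C\mathcal M_\Sigma$ for every $[a,b]$-federation with $C$ targets.

**Theorem 1 (Loewner comparison for the closest-head rule).**

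*(i) If $a>\lambda$, then $K_C\le K_{\rm F}$ for every $C$, and $K_C\to K_{\rm F}$ as $C\to\infty$, where*

$$K_{\rm F}=\max\left\{\frac{a}{2(a-\lambda)},\ \frac{b}{2(\sqrt{ab}-\lambda)}\right\}.$$

*(ii) If $a\le\lambda$ and $C\ge2$, then*

$$\frac12\sum_{j=0}^{2C-3}\theta^j\ \le\ K_C\ \le\ \frac12\sqrt{\frac ba}\,\sum_{j=0}^{2C-1}\theta^j .$$

*Thus $K_C=\Theta(C)$ when $a=\lambda$, and $K_C=\Theta(\theta^{2C})$ when $a<\lambda$.*

*Two clients suffice for all the lower bounds. In (ii), both Gram matrices can be arbitrarily close to $aI$.*

*Proof sketch.* Along the curve $e^{-tB}v$, the deviations of the selected heads solve a linear equation $-\dot\eta+(\mathcal A-\lambda)\eta=J^*r$ with $\mathcal A\succeq a$. Here $\|\eta(0)\|^2=v^\top\mathcal M_Av$, and the energy of the input $r$ is $v^\top\mathcal M_\Sigma v$. If $a>\lambda$, an energy estimate gives $K_{\rm F}$. Otherwise $\mathcal A-\lambda$ need not be positive, and the problem becomes one of extrapolating a sum of $C$ exponentials. A two-client construction realizes the extremal sums. Appendix A gives the full proof. ∎

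Above the second threshold, the gap is therefore enclosed by explicit matrices:

$$\mathcal M_\mu+\mathcal M_\Sigma\ \preceq\ G_{\rm cen}-G_\star\ \preceq\ \mathcal M_\mu+(1+K_{\rm F})\mathcal M_\Sigma .$$

The proof also covers $\lambda=0$, where it gives an inequality for BW barycenters in general:

$$G_\star\ \succeq\ \bar G-\frac12\sqrt{\frac ba}\,\Big[(\mathbb E\,G_m^2)^{1/2}-\bar G\Big]. \tag{4}$$

For every $a<b$, the constant in (4) is optimal already for two $2\times2$ matrices.

### 4.3 The best possible selection rule

The growth in Theorem 1 comes from the Frobenius norm in the rule. The unavoidable price of averaging is

$$K_{\rm opt}=\max\left\{\frac{a+\lambda}{2a},\ \frac{2(b+\lambda)}{(\sqrt a+\sqrt b)^2}\right\}\ \le\ 2(1+\theta).$$

**Theorem 2 (Optimal constant over all selection rules).**

*(i) For every $K<K_{\rm opt}$ and every $C$, there is a two-client $[a,b]$-federation in which $\bar G-WW^\top\succ K\mathcal M_\Sigma$ for every weighted average $W=\mathbb E\,U_m$ of optimal heads, at every width $P$.*

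*(ii) Every $[a,b]$-federation satisfies $\operatorname{tr}(Q\mathcal M_A^Q)\le K_{\rm opt}\operatorname{tr}(Q\mathcal M_\Sigma)$ for all $Q\succ0$. In particular, $\operatorname{tr}\mathcal M_A\le K_{\rm opt}\operatorname{tr}\mathcal M_\Sigma$, and this constant is sharp.*

*(iii) For every $[a,b]$-federation and every $K>K_{\rm opt}$, some $Q\succ0$ satisfies $\mathcal M_A^Q\preceq K\mathcal M_\Sigma$.*

*Proof sketch.* Scalar Gram matrices give (i). For (ii), we write the weighted BW distance from $Z$ to $G_m$ as a sum of scalar distances and bound each by the energy in (3). For (iii), we put exponential weight on the directions where the desired inequality fails and take a fixed point. Appendix B gives the details. ∎

Ma and Obuchi's sweeps over the numbers of targets and clients use covariance eigenvalues in $[0.25,3]$ and $\lambda_H=\lambda_W=0.1$. For these values, $K_{\rm opt}<0.95$ and $K_{\rm F}<1.16$. The ordering of traces seen in their medians thus holds for every federation in that range.

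### 4.4 Norm comparisons and the loss of a target

A large ratio in Theorem 1 can occur in a direction where both terms are tiny. We now show that $\mathcal M_A$ can also dominate in size. Let $\|\cdot\|_q$ be the Schatten norm, with $\|\cdot\|_\infty$ the operator norm.

**Theorem 3 (Sharp dependence on the number of targets).** *Fix $a>0$ and $1\le q\le\infty$, and put $\kappa=(1-1/q)/2$.*

*(i) If $G_m\succeq aI$ for all $m$, then*

$$\|\mathcal M_A\|_q\le10(1+\theta)\sqrt{\|\mathcal M_\Sigma\|_q\operatorname{tr}\mathcal M_\Sigma}\le10(1+\theta)\,C^{\kappa}\|\mathcal M_\Sigma\|_q .$$

*(ii) For every $C\ge3$, some federation with $G_m\succeq aI$ has $\|\mathcal M_A\|_q\ge\frac1{20}(C-1)^\kappa\|\mathcal M_\Sigma\|_q>0$.*

*(iii) For every $C\ge3$ and $\delta\in(0,1]$, some federation with $G_m\succeq aI$ has a target coordinate $e_0$ such that*

$$\bar G\succeq\Big(1-\frac{20}{\sqrt{C-1}}\Big)G_{\rm cen},\qquad\text{but}\qquad e_0^\top G_\star e_0\le\delta\,e_0^\top G_{\rm cen}e_0 .$$

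*Proof sketch.* For (i), we compare each client's flow $e^{-tG_m}$ with $e^{-tZ}$. In the example, all clients give $e_0$ the same variance in their Gram matrices. Each client nearly lacks one of the other, much stronger, targets. Frobenius alignment rotates the client's $e_0$ row into the feature that the broadcast uses for this missing target. The rotated rows then cancel in the average. Appendix C proves both bounds. ∎

The example exists for arbitrarily large $a$, so a large activity margin does not prevent the loss. By Theorem 2(iii), a weighted rule recovers $G_{\rm cen}$ on the same federation up to a factor $1-O(C^{-1/2})$ in every direction.

## 5 Discussion

**Limitations.** The results assume exact local optimization in the fully active model, and we make no claim about trained networks. The matrix $Q$ in Theorem 2(iii) depends on all client covariances and is obtained nonconstructively. It marks the limit of what selection can achieve. It does not replace the moment correction of Ma and Obuchi, which changes the local objectives. The numerical constants in Theorem 3 are not optimized.

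**Perspectives.** Two questions remain: the exact value of $K_C$ at finite $C$, and whether a weight computed from the broadcast alone can keep the Loewner ratio bounded independently of $b$.

**Conclusion.** The closest-head rule achieves the best possible comparison of traces. Direction by direction, it is controlled uniformly in the dimension only above four times the activation threshold, at a cost of order $\sqrt{b/a}$ for large $b$. A weighted rule removes both restrictions, and no rule improves on its constant.

## A The Loewner comparison

This appendix proves Theorem 1. In all appendices, $G=G_\star$ and integrals are over $t\in[0,\infty)$.

For an $[a,b]$-federation, operator monotonicity of the square root gives $aI\preceq Z\preceq bI$ and

$$T_m\succeq\sqrt a\,G^{-1/2}. \tag{5}$$

Averaging (5) yields $G\succeq aI$. By (2) and (3), we also have $G\preceq\bar G\preceq Z\preceq bI$.

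### A.1 An equation for the head deviations

Give families $x=(x_m)$ of vectors in $\mathbb R^C$ the inner product $\mathbb E\langle x_m,x_m'\rangle$. Let $\mathcal H$ be the subspace of families with mean zero. For $\eta\in\mathcal H$, define

$$(J\eta)_m=G^{1/2}\eta_m-\sum_np_nT_nG^{1/2}\eta_n,\qquad \mathcal A=J^*TJ,$$

where $(Tx)_m=T_mx_m$ and $J^*$ takes values in $\mathcal H$.

The family $G^{-1/2}J\eta$ differs from $\eta$ by a constant vector, and $\eta$ has mean zero. Hence

$$J^*G^{-1}J\succeq I_{\mathcal H}. \tag{6}$$

Moreover, $\mathbb E\,T_m(J\eta)_m=0$ and $\mathbb E(J\eta)_m=-\mathbb E\,S_mG^{1/2}\eta_m$. For a vector $c$ independent of $m$, these identities give

$$J^*(T_mc)_m=0,\qquad J^*(c)_m=-(G^{1/2}S_mc)_m. \tag{7}$$

Fix $v$, and set

$$f=e^{-tB}v,\qquad \eta_m=G^{1/2}S_mf,\qquad r_m=\Delta_mf.$$

Then $\eta(t)\in\mathcal H$. By (2) and (3),

$$\|\eta(0)\|^2=v^\top\mathcal M_Av,\qquad \int\|r\|^2=v^\top\mathcal M_\Sigma v.$$

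Equation (1) gives $(J\eta)_m=GT_mf-\bar Gf$, so $r_m-T_m(J\eta)_m=T_m\bar Gf-Zf$. Applying $J^*$ and using (7) yields $J^*r-\mathcal A\eta=(G^{1/2}S_mZf)_m$. Since $Zf=-\dot f-\lambda f$, we obtain

$$-\dot\eta+(\mathcal A-\lambda)\eta=J^*r. \tag{8}$$

### A.2 The upper bound above the threshold

Let $a>\lambda$. The concave function $g\mapsto\sqrt{ag}-\lambda-g/(2K_{\rm F})$ is nonnegative at $a$ and $b$, hence on $[a,b]$. Thus (5) implies $T_m\succeq\lambda G^{-1}+(2K_{\rm F})^{-1}I$. By (6),

$$\mathcal A-\lambda\succeq\frac{J^*J}{2K_{\rm F}}.$$

Pair (8) with $\eta$ and integrate:

$$\frac12\|\eta(0)\|^2\le\int\Big(\langle J\eta,r\rangle-\frac{\|J\eta\|^2}{2K_{\rm F}}\Big)\le\frac{K_{\rm F}}2\int\|r\|^2 .$$

This proves $\mathcal M_A\preceq K_{\rm F}\mathcal M_\Sigma$.

### A.3 Exponential sums and the remaining upper bound

**Lemma 2.** *Let $x_1,\dots,x_n>0$ be distinct, and let $\omega>-\min_ix_i$. Over nonzero $\psi\in\operatorname{span}\{e^{-x_it}\}$,*

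$$\max_\psi\frac{\psi(0)^2}{\int(\omega\psi-\dot\psi)^2}=\Phi(\omega;x):=\sum_{j=1}^n\frac{2x_j}{(x_j+\omega)^2}\prod_{i<j}\Big(\frac{x_i-\omega}{x_i+\omega}\Big)^2 .$$

*For $\omega\ne0$, the sum telescopes to*

$$\Phi(\omega;x)=\frac1{2\omega}\Big[1-\prod_{i=1}^n\Big(\frac{x_i-\omega}{x_i+\omega}\Big)^2\Big]. \tag{9}$$

*Proof.* Write $\omega\psi-\dot\psi=\sum_ic_ie^{-x_it}$. The quotient equals $(k^\top c)^2/(c^\top Ac)$, where $k_i=1/(x_i+\omega)$ and $A_{ij}=1/(x_i+x_j)$. Its maximum is $k^\top A^{-1}k$.

Cauchy's formula states that

$$\det\Big[\frac1{y_i+y_j}\Big]=\frac{\prod_{i<j}(y_i-y_j)^2}{\prod_{i,j}(y_i+y_j)}.$$

For $\omega\neq0$, apply it to $(x_1,\dots,x_n,\omega)$ and to $(x_1,\dots,x_n)$. The ratio of the two determinants is a Schur complement, so

$$\frac1{2\omega}-k^\top A^{-1}k=\frac1{2\omega}\prod_i\Big(\frac{x_i-\omega}{x_i+\omega}\Big)^2 .$$

The case $\omega=0$ follows by continuity. ∎

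Now let $a\le\lambda$, so that $\theta\ge1$. From (5), $T_m\succeq aG^{-1}$ and $T_m\succeq\sqrt{a/b}\,I$. The first bound and (6) give $\mathcal A\succeq a$. The second gives $\mathcal A\succeq\sqrt{a/b}\,J^*J$, and hence

$$J\mathcal A^{-1}J^*\preceq\sqrt{b/a}\,I. \tag{10}$$

Let $z_i\ge a$ be the distinct eigenvalues of $Z$. Consider a unit eigenvector of $\mathcal A$ with eigenvalue $s\ge a$. The component $\psi$ of $\eta$ along it is a sum of at most $C$ exponentials, with rates $x_i=z_i+\lambda$. By (8), the corresponding component of $J^*r$ is $\omega\psi-\dot\psi$, where $\omega=s-\lambda$. We have $x_i+\omega=z_i+s>0$ and

$$\frac{2sx_i}{(x_i+\omega)^2}\le\frac{z_i+\lambda}{2z_i}\le\frac{1+\theta}2,\qquad -1<\frac{x_i-\omega}{x_i+\omega}=1+\frac{2(\lambda-s)}{z_i+s}\le\theta .$$

Therefore $s\,\Phi(\omega;x)\le\frac12\sum_{j=0}^{2C-1}\theta^j$. Apply Lemma 2 to every component in an orthonormal eigenbasis of $\mathcal A$, and add:

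$$\|\eta(0)\|^2\le\frac12\sum_{j=0}^{2C-1}\theta^j\int\langle J^*r,\mathcal A^{-1}J^*r\rangle .$$

Together with (10), this proves the upper bound in (ii).

### A.4 The two-client construction

Let $C=n+1\ge2$. Choose $g\in[a,b]$, $a'\in(a,b)$ and distinct $h_1,\dots,h_n\in(a,b)$. Put

$$H=\operatorname{diag}(g,h_1,\dots,h_n),\qquad R=\begin{pmatrix}\sqrt{a'/g}&\varepsilon\mathbf 1^\top\\ \varepsilon\mathbf 1&I_n\end{pmatrix}.$$

The clients are $G_1=RHR$ and $G_2=H$, with weights $p$ and $1-p$. For small $\varepsilon>0$, we have $R\succ0$, and this is an $[a,b]$-federation.

Set $R_p=pR+(1-p)I$. The positive-definite matrices $RR_p^{-1}$ and $R_p^{-1}$ verify (1) for $G_\star=R_pHR_p$. Consequently,

$$\mathcal M_A=p(1-p)(R-I)H(R-I).$$

As $p\downarrow0$, we have $Z=H+O(p)$ and $\mathbb E\Delta_m^2=p(G_1-H)^2+O(p^2)$. Lemma 1 then gives

$$\frac{v^\top\mathcal M_\Sigma v}{p}\longrightarrow\int|(G_1-H)f|^2,\qquad f=e^{-t(H+\lambda I)}v .$$

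Take $v=(0,w_1,\dots,w_n)\neq0$. Define $x_i=h_i+\lambda$, $\psi=\sum_iw_ie^{-x_it}$ and $\omega=\sqrt{a'g}-\lambda$. Then

$$(R-I)f=\varepsilon(\psi,0),\qquad (R-I)Hf=\varepsilon(-\dot\psi-\lambda\psi,0).$$

Since $G_1-H=RH(R-I)+(R-I)H$, it follows that

$$(G_1-H)f=\varepsilon\big(\omega\psi-\dot\psi,\ \varepsilon g\psi\mathbf 1\big).$$

Therefore

$$\lim_{\varepsilon\downarrow0}\lim_{p\downarrow0}\frac{v^\top\mathcal M_Av}{v^\top\mathcal M_\Sigma v}=\frac{g\,\psi(0)^2}{\int(\omega\psi-\dot\psi)^2}.$$

Lemma 2 yields $K_C\ge g\,\Phi(\omega;x)$. By continuity, this bound extends to $a'=a$ and to arbitrary $h_i\in[a,b]$. Three choices complete the proof.

- Take $g=a'=h_i=a$. Then $g\Phi=\frac12\sum_{j=0}^{2C-3}\theta^j$, the lower bound in (ii). The approximating clients tend to $aI$.
- For $a>\lambda$, take $a'=h_i=a$ and $g\in\{a,b\}$. Then $\omega>0$, so the product in (9) vanishes as $C\to\infty$. Thus $g\Phi\to g/(2(\sqrt{ag}-\lambda))$, which completes (i).
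- For $\lambda=0$ and $C=2$, take $a'=a$, $g=b$ and $h_1=\sqrt{ab}$. Then $g\Phi=\frac12\sqrt{b/a}$, so (4) is sharp. ∎

## B The optimal selection rule

This appendix proves Theorem 2. The function $2(y+\lambda)/(\sqrt a+\sqrt y)^2$ is a convex quadratic in $1/(\sqrt a+\sqrt y)$. Its maximum over $y\in[a,b]$ is therefore attained at an endpoint and equals $K_{\rm opt}$. Hence

$$(\sqrt x-\sqrt y)^2\le K_{\rm opt}\frac{(x-y)^2}{2(y+\lambda)}\qquad(x,y\in[a,b]). \tag{11}$$

### B.1 The lower bound for all rules

Let $G_1=aI$ and $G_2=yI$, with $y\in(a,b]$ and weights $p$ and $1-p$. Put $\bar g=pa+(1-p)y$. For any optimal heads and any unit vector $v$, the triangle inequality gives $|W^\top v|\le p\sqrt a+(1-p)\sqrt y$. Thus

$$\bar G-WW^\top\succeq p(1-p)(\sqrt y-\sqrt a)^2I.$$

The inequality $\sqrt{u^2+w}-u\le w/(2u)$ gives

$$0\prec\mathcal M_\Sigma\preceq\frac{p(1-p)(y-a)^2}{2(\bar g+\lambda)}I.$$

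The ratio of the two bounds is $2(\bar g+\lambda)/(\sqrt a+\sqrt y)^2$. Let $p\downarrow0$, and take either $y=b$ or $y\downarrow a$. This proves (i), and with it the sharpness claim in (ii).

### B.2 The weighted trace inequality

Fix a client $m$ and a vector $w\ne0$, and put $f=e^{-tB}w$. Differentiating $f^\top\Delta_mf$ and $f^\top Bf$ shows that

$$w^\top\Delta_mw=2\int\langle\Delta_mf,Bf\rangle,\qquad \int|Bf|^2=\tfrac12w^\top Bw.$$

Apply (11) to the Rayleigh quotients of $G_m$ and $Z$ at $w$, and then use Cauchy–Schwarz:

$$\Big(\sqrt{w^\top G_mw}-\sqrt{w^\top Zw}\Big)^2\le K_{\rm opt}\frac{(w^\top\Delta_mw)^2}{2w^\top Bw}\le K_{\rm opt}\int|\Delta_me^{-tB}w|^2. \tag{12}$$

Write $\widetilde X=Q^{1/2}XQ^{1/2}$. Let $R\succ0$ solve $R\widetilde ZR=\widetilde G_m$, and let $(u_i)$ be an orthonormal eigenbasis of $R$ with eigenvalues $\tau_i$. The vectors $w_i=Q^{1/2}u_i$ satisfy $w_i^\top G_mw_i=\tau_i^2\,w_i^\top Zw_i$. Therefore

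$$d^2_{\rm BW}(\widetilde Z,\widetilde G_m)=\sum_i(\tau_i-1)^2w_i^\top Zw_i=\sum_i\Big(\sqrt{w_i^\top G_mw_i}-\sqrt{w_i^\top Zw_i}\Big)^2 .$$

By (12), this is at most $K_{\rm opt}\int\|\Delta_me^{-tB}Q^{1/2}\|_F^2$. Average over $m$, and apply (2) to the family $\widetilde G_m$:

$$\operatorname{tr}(Q\mathcal M_A^Q)\le\mathbb E\,d^2_{\rm BW}(\widetilde Z,\widetilde G_m)\le K_{\rm opt}\operatorname{tr}(Q\mathcal M_\Sigma).$$

The last step uses (3). This proves (ii).

### B.3 Choosing the weight

Suppose first that $\mathcal M_\Sigma\succ0$. For $\beta>0$, define

$$Q(X)=\exp\big(\beta(X-K_{\rm opt}\mathcal M_\Sigma)\big).$$

The map $X\mapsto\mathcal M_A^{Q(X)}$ sends the compact convex set $\{0\preceq X\preceq\bar G\}$ into itself. It is continuous because barycenters depend continuously on their inputs. Indeed, they obey the spectral bounds of their inputs, and equation (1) passes to limits and has a unique solution.

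Brouwer's theorem gives a fixed point $X=\mathcal M_A^{Q(X)}$. Let $\xi_i$ be the eigenvalues of $X-K_{\rm opt}\mathcal M_\Sigma$. Part (ii) states that $\sum_i\xi_ie^{\beta\xi_i}\le0$. Every real $\xi$ satisfies both $\xi e^{\beta\xi}\ge\xi$ and $\xi e^{\beta\xi}\ge-1/\beta$. Hence $\max_i\xi_i\le C/\beta$. For large $\beta$,

$$X\preceq K_{\rm opt}\mathcal M_\Sigma+(C/\beta)I\preceq K\mathcal M_\Sigma .$$

In general, (3) shows that $\ker\mathcal M_\Sigma$ is invariant under $B$ and annihilated by every $\Delta_m$. So all $G_m$ preserve this subspace and agree on it. Take $Q=I$ there, and apply the preceding argument on the orthogonal complement. By (1), the barycenter splits in the same way, and $\mathcal M_A^Q$ vanishes on the common block. This proves (iii). ∎

## C Norm comparisons

This appendix proves Theorem 3.

### C.1 The upper bound

By Schatten duality, there is $Q\succeq0$ with dual norm $\|Q\|_{q'}\le1$ and $\operatorname{tr}(Q\mathcal M_A)=\|\mathcal M_A\|_q$. In particular, $Q\preceq I$. For families of matrix-valued curves, write $[\![X]\!]^2=\mathbb E\int\|X_m\|_F^2$. Define

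$$F=e^{-tZ}Q^{1/2},\qquad F_m=e^{-tG_m}Q^{1/2},\qquad E_m=G_mF_m-ZF .$$

**The difference of the flows.** The curve $H_m=F_m-F$ vanishes at $0$ and at infinity. It satisfies $\dot H_m=-E_m$ and $\dot H_m+G_mH_m=-\Delta_mF$. The cross term in $\|\dot H_m+G_mH_m\|_F^2$ is the derivative of $\langle H_m,G_mH_m\rangle$, so it integrates to zero. Hence

$$[\![E]\!]^2\le\gamma:=[\![\Delta F]\!]^2 .$$

Lemma 1 gives $\mathbb E\Delta_m^2=Z\mathcal M_\Sigma+\mathcal M_\Sigma Z+2\lambda\mathcal M_\Sigma$. Since $Z\succeq aI$,

$$\gamma=\operatorname{tr}\Big[Q\Big(\mathcal M_\Sigma+2\lambda\int e^{-tZ}\mathcal M_\Sigma e^{-tZ}\Big)\Big]\le(1+\theta)\|\mathcal M_\Sigma\|_q. \tag{13}$$

**An energy identity.** Put

$$Y_m=G(T_mF_m-F),\qquad N=(G-Z)F,\qquad V_m=Y_m+N.$$

Differentiating $\|G^{1/2}(T_mF_m-F)\|_F^2$ and using (2) at $t=0$ gives

$$\tfrac12\operatorname{tr}(Q\mathcal M_A)=\mathbb E\int\langle Y_m,\ T_mG_mF_m-ZF\rangle .$$

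Since $T_mV_m=G_mF_m-T_mZF$, we have

$$T_mG_mF_m-ZF=(I+T_m)E_m-T_mV_m,\qquad \mathbb E\,T_mV_m=\mathbb E\,E_m.$$

The curve $N$ does not depend on $m$. Substituting $Y_m=V_m-N$ in the term containing $T_mV_m$ therefore yields

$$\tfrac12\operatorname{tr}(Q\mathcal M_A)=\mathbb E\int\Big(\langle(I+T_m)Y_m+N,\ E_m\rangle-\langle V_m,T_mV_m\rangle\Big).$$

Let $R_m=\min(T_m,I)$, defined by functional calculus. Then $I+T_m=2R_m+|S_m|$, so

$$(I+T_m)Y_m+N=2R_mV_m+|S_m|Y_m+(I-2R_m)N .$$

Because $R_m^2\preceq T_m$, we have $2\langle R_mV_m,E_m\rangle-\langle V_m,T_mV_m\rangle\le\|E_m\|_F^2$. Also $\|I-2R_m\|_\infty\le1$. Cauchy–Schwarz now gives

$$\tfrac12\operatorname{tr}(Q\mathcal M_A)\le\gamma+\sqrt\gamma\,\big([\![SY]\!]+[\![N]\!]\big). \tag{14}$$

**The remaining terms.** For any matrix $X$ and any $A\succ0$, the bound $Q\preceq I$ implies

$$\int\|Xe^{-tA}Q^{1/2}\|_F^2\le\tfrac12\operatorname{tr}(XA^{-1}X^\top).$$

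Apply this to the two terms of $S_mY_m=S_mGT_mF_m-S_mGF$. Since $T_mG_m^{-1}T_m=G^{-1}$ and $Z^{-1}\preceq G^{-1}$, each term has squared norm at most $\frac12\operatorname{tr}\mathcal M_A$ after averaging over $m$.

Next let $D=Z-G=\mathcal M_\Sigma+\mathcal M_A$. Since $0\preceq D\preceq Z$, the same estimate gives $[\![N]\!]^2\le\frac12\operatorname{tr}(DZ^{-1}D)\le\frac12\operatorname{tr}D$. Thus (14) becomes

$$\|\mathcal M_A\|_q\le2\gamma+3\sqrt{2\gamma\operatorname{tr}D}.$$

Theorem 2(ii), with any admissible $b$, gives $\operatorname{tr}D\le3(1+\theta)\operatorname{tr}\mathcal M_\Sigma$. Combine this with (13) and with

$$\|\mathcal M_\Sigma\|_q\le\operatorname{tr}\mathcal M_\Sigma\le C^{2\kappa}\|\mathcal M_\Sigma\|_q.$$

Since $2+3\sqrt6<10$, part (i) follows.

### C.2 A federation that loses a target

Let $n=C-1\ge2$, with coordinates $e_0,\dots,e_n$. Fix $\delta\in(0,1]$, and set

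$$L=2n^\kappa,\qquad s=L^{-1/2},\qquad G=\operatorname{diag}(\delta,L,\dots,L).$$

There are $2n$ clients, indexed by $(j,\pm)$ for $1\le j\le n$, with equal weights and equal target means. On $\operatorname{span}(e_0,e_j)$, let

$$T_{j,\pm}=\begin{pmatrix}1&\pm s\\ \pm s&2s^2\end{pmatrix}.$$

On the other coordinates, let $T_{j,\pm}$ be multiplication by $\tau=(n-2s^2)/(n-1)\in[1,2]$. These matrices are positive definite and average to $I$. By (1), $G$ is the barycenter of the matrices $G_{j,\pm}=T_{j,\pm}GT_{j,\pm}$, which are

$$G_{j,\pm}=\begin{pmatrix}1+\delta&\pm(2+\delta)s\\ \pm(2+\delta)s&(4+\delta)s^2\end{pmatrix}\oplus L\tau^2I_{n-1}.$$

Thus $(\mathcal M_A)_{00}=1$, and $\|\mathcal M_A\|_q\ge1$.

The sign symmetry makes $\bar G$, $Z$ and $\mathcal M_\Sigma$ diagonal. With $\sigma_i^2=\mathbb E|(G_m-\bar G)e_i|^2$,

$$(\mathcal M_\Sigma)_{ii}=\sqrt{(\bar G_{ii}+\lambda)^2+\sigma_i^2}-(\bar G_{ii}+\lambda)\le\frac{\sigma_i^2}{2\bar G_{ii}}. \tag{15}$$

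For $i=0$, we have $\bar G_{00}=1+\delta$ and $\sigma_0^2=(2+\delta)^2/L$, so $0<(\mathcal M_\Sigma)_{00}\le3/L$. For $j\ge1$, we have $\bar G_{jj}\ge G_{jj}=L$ and

$$\sigma_j^2\le\mathbb E|(G_m-L\tau^2I)e_j|^2\le\frac{16L^2+9/L}{n}\le\frac{18L^2}n .$$

Hence $(\mathcal M_\Sigma)_{jj}\le9L/n$, and

$$\|\mathcal M_\Sigma\|_q\le\frac3L+9Ln^{-2\kappa}\le20\,n^{-\kappa}.$$

Finally, multiply every $G_m$ by a constant $c$ large enough that $G_m\succeq aI$. The matrices $G_\star$ and $\mathcal M_A$, and the right side of (15), are all multiplied by $c$. This proves (ii).

For (iii), take $q=\infty$. The means agree, so $G_{\rm cen}=Z\succeq\bar G\succeq cI$. Therefore

$$G_{\rm cen}-\bar G=\mathcal M_\Sigma\preceq\frac{20c}{\sqrt n}I\preceq\frac{20}{\sqrt n}G_{\rm cen},\qquad e_0^\top G_\star e_0=c\delta\le\delta\,e_0^\top G_{\rm cen}e_0 .$$

This completes the proof of Theorem 3. ∎
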